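# Contextual Optimistic Information Directed Sampling and the Price of an Unknown Context Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The difficulty of a contextual decision problem depends on the context distribution, because information that is expensive in one context may be cheap in another. Contextual Information Directed Sampling (IDS) exploits this effect but requires the distribution as input, and removing this requirement was left open by Kirschner, Lattimore and Krause. We give a deterministic algorithm that achieves the information-ratio guarantees of contextual IDS without knowing or estimating the distribution. We then determine the worst-case price of not knowing it. Suppose that a problem with $N$ models has minimax regret $R$ over $T$ rounds when the distribution is known. Up to factors logarithmic in $T$, our algorithm has regret at most $R\log N+(RT\log^2N)^{1/3}$ if rewards are observed, and at most $\sqrt{RT\log N}$ under general partial monitoring. We prove matching lower bounds in both cases. The main tool is the gap-adjusted optimistic posterior with a history-dependent learning rate, which Schwartz, Flynn and Neu introduced for sparse linear bandits.

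## 1 Introduction

In contextual decision making, a learner repeatedly sees a context drawn from a distribution $\nu$, picks an action, and receives feedback. Most general-purpose algorithms balance regret against information separately in each context, so their guarantees are governed by the hardest context (Foster et al., 2021). This can be wasteful. A learner may be able to wait for a context in which exploration is free (Bastani et al., 2021). It may also have to explore now for the sake of a later context that gives no feedback.

*Contextual IDS* (Kirschner et al., 2020) accounts for both effects. It averages regret and information over $\nu$ before taking their ratio, and it provably improves on context-by-context IDS (Hao et al., 2022). However, it needs to know $\nu$. Kirschner et al. (2020) left the case of an unknown distribution open, and Kirschner et al. (2023) describe it as "an important question for future work". Behind it lies a question that does not refer to any algorithm: *if regret $R$ is achievable when $\nu$ is known, what is achievable when it is not?*

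We answer both questions using an idea of Schwartz, Flynn and Neu (2025). Their *optimistic posterior* multiplies the likelihood of each model by the exponential of the regret that the learner would have suffered under that model. Its learning rate may depend on the history. They use it to adapt to two regimes of non-contextual sparse linear bandits.

The idea suits our problem for the following reason. Once the exchange rate between regret and information is fixed, the best trade-off on average over $\nu$ is attained by optimizing in each context separately. The distribution therefore matters only through one number. This number is the learning rate of the posterior, and it can be tuned from data. Moreover, the adjustment can be computed without seeing any reward.

We obtain three results.

- Our algorithm satisfies the information-ratio bounds of contextual IDS for every $\nu$ and every exponent simultaneously. In linear partial monitoring, it recovers the $T^{2/3}$ rate for globally observable contextual games with $\nu$ unknown.
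- For every finite class and every $\nu$, the same algorithm competes with the minimax regret of learners that know $\nu$. No structural or regularity assumption is needed.
- The comparison is tight in the worst case, up to logarithmic factors in $T$. With observed rewards, not knowing $\nu$ costs a factor $\log N$ when $R\ge\sqrt{T/\log N}$, and can cost a polynomial factor below this threshold. For instance, regret $\log T$ can turn into $T^{1/3}$. With hidden rewards, $\sqrt T$ can turn into $T^{3/4}$.

## 2 Preliminaries

**Contextual decision making.** Each context $x$ comes with a finite action set $\mathcal A(x)$. The learner is given a class $\Theta$ of $N$ models. A model $\theta$ specifies a mean reward $r_\theta(x,a)\in[0,1]$ and a density $p_\theta(\cdot\mid x,a)$ for the observation. In round $t=1,\dots,T$, where $T\ge2$, the learner sees an independent context $X_t\sim\nu$, chooses $A_t\in\mathcal A(X_t)$, and observes $Y_t\sim p_{\theta_0}(\cdot\mid X_t,A_t)$. The true model $\theta_0\in\Theta$ is fixed and unknown. Define

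$$r^*_\theta(x)=\max_a r_\theta(x,a),\qquad \Delta_\theta(x,a)=r_\theta^*(x)-r_\theta(x,a),\qquad G_t(\theta)=\sum_{s\le t}\Delta_\theta(X_s,A_s).$$

The regret is $R_T=\mathbb E[G_T(\theta_0)]$.

**Observed and hidden rewards.** We say that *rewards are observed* if some function of $(x,a,Y)$ has mean $r_\theta(x,a)$ and variance at most $1$ under every $p_\theta(\cdot\mid x,a)$. This covers contextual bandits, graph feedback with self-loops, and episodic reinforcement learning with normalized returns. Without this assumption the setting is stochastic partial monitoring, and we speak of *hidden rewards*.

**The benchmark.** The minimax regret over $n$ rounds for a known distribution is

$$R_n^*(\nu)=\inf_{\text{algorithms}}\ \max_{\theta_0\in\Theta}R_n .$$

The algorithm in the infimum may depend on $\nu$ and $n$ arbitrarily. This quantity is non-decreasing in $n$.

**Notation.** Let $h(p,q)=1-\int\sqrt{pq}$ be the squared Hellinger distance. It is convex in each argument, and $\sqrt h$ is a metric. A policy $\pi$ maps contexts to distributions over actions. For a function $f(x,a)$, we write $f(\pi)=\mathbb E_{x\sim\nu,\,a\sim\pi(x)}f(x,a)$. The optimal value of a model is $V_\theta=\mathbb E_{x\sim\nu}r_\theta^*(x)$. The history up to round $t$ is $\mathcal F_t$, and $z_+=\max(z,0)$. The letters $c,C$ denote positive absolute constants, and

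$$L=\log(8NT^2).$$

## 3 Contextual Optimistic Information Directed Sampling

Let $\ell_t(\theta)=-\frac12\sum_{s\le t}\log p_\theta(Y_s\mid X_s,A_s)$. The algorithm maintains a set of plausible models and the largest regret that any plausible model has recorded. Starting from $\Theta_0=\Theta$ and $\rho_0=8L$, it sets

$$\Theta_t=\Big\{\theta\in\Theta_{t-1}:\ \ell_t(\theta)\le\min_{\theta'\in\Theta_{t-1}}\ell_t(\theta')+L\Big\},\qquad \rho_t=\max\Big\{\rho_{t-1},\ \max_{\theta\in\Theta_t}G_t(\theta)\Big\}.$$

The *optimistic posterior* is

$$Q_{t+1}(\theta)\propto\mathbf 1\{\theta\in\Theta_t\}\exp\big(-\ell_t(\theta)+\lambda_tG_t(\theta)\big),\qquad \lambda_t=\frac{8L}{\rho_t}.$$

If all weights vanish, we take $Q_{t+1}$ uniform. The adjustment $\lambda_tG_t$ is that of Schwartz et al. (2025). We add the restriction to $\Theta_t$, which stops the adjustment from reviving refuted models, and we use a different rule for $\lambda_t$. Note that $\lambda_t\le1$ is non-increasing and that $\rho_t\le\rho_{t-1}+1$.

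For a distribution $Q$ on $\Theta$, let $\bar p_Q=\mathbb E_{\theta\sim Q}\,p_\theta$. The *surrogate regret* and *surrogate information gain* are

$$\widehat\Delta_Q(x,a)=\mathbb E_{\theta\sim Q}\,\Delta_\theta(x,a),\qquad \mathrm{IG}_Q(x,a)=\mathbb E_{\theta\sim Q}\,h\big(p_\theta(\cdot\mid x,a),\bar p_Q(\cdot\mid x,a)\big).$$

Contextual Optimistic Information Directed Sampling (COIDS) plays

$$A_t\in\arg\min_{a\in\mathcal A(X_t)}\Big\{\widehat\Delta_{Q_t}(X_t,a)-\gamma_t\,\mathrm{IG}_{Q_t}(X_t,a)\Big\},\qquad \gamma_t=\frac1{8\lambda_{t-1}}=\frac{\rho_{t-1}}{64L}.$$

The rule does not involve $\nu$. It nevertheless solves an optimization problem over policies that is defined by $\nu$, since

$$D(Q,\gamma):=\min_\pi\Big\{\widehat\Delta_Q(\pi)-\gamma\,\mathrm{IG}_Q(\pi)\Big\}=\mathbb E_{x\sim\nu}\min_{a}\Big\{\widehat\Delta_Q(x,a)-\gamma\,\mathrm{IG}_Q(x,a)\Big\}.\tag{1}$$

The function $D(Q,\gamma)$ is non-increasing in $\gamma$.

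## 4 Main results

We first bound the regret in terms of $D$. We then compare it with $R^*_n(\nu)$, and finally show that this comparison cannot be improved.

### 4.1 General bound for the optimistic posterior

The first theorem says that COIDS competes with the best exchange rate in hindsight.

**Theorem 1.** *For every $\nu$ and $\theta_0\in\Theta$, with probability at least $1-1/T$,*

$$G_T(\theta_0)\le\rho_T\le\inf_{\gamma\ge1}\Big\{130L\gamma+4\sum_{t=1}^TD(Q_t,\gamma)_+\Big\}.$$

To recover the guarantees of contextual IDS, suppose that the contextual information ratio of order $k>1$ is at most $\Psi$. This means that every $Q$ admits a policy with $\widehat\Delta_Q(\pi)^k\le\Psi\,\mathrm{IG}_Q(\pi)$. Then

$$D(Q,\gamma)\le\sup_{z\ge0}\,(z-\gamma z^k/\Psi)\le(\Psi/\gamma)^{1/(k-1)}.$$

Optimizing $\gamma$ in Theorem 1 gives

$$R_T\le C\big(L+(\Psi L)^{1/k}\,T^{1-1/k}\big).$$

The algorithm knows none of $\nu$, $k$ and $\Psi$.

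The question was originally posed for *linear partial monitoring*. There, $\mathcal A(x)\subset\mathbb R^d$ has diameter at most $1$, and the hidden reward is $\langle a,\theta^*\rangle$ with $\|\theta^*\|_2\le1$. The learner observes $M_{x,a}\theta^*$ plus a conditionally $1$-sub-Gaussian noise vector, where the matrices $M_{x,a}$ are known and have operator norm at most $1$. Let $\kappa(\nu)$ be the smallest constant such that

$$\mathbb E_{x\sim\nu}\max_{a,b\in\mathcal A(x)}\langle a-b,v\rangle^2\le\kappa(\nu)\ \mathbb E_{x\sim\nu}\max_{a\in\mathcal A(x)}\|M_{x,a}v\|^2\qquad\text{for all }v\in\mathbb R^d.$$

This constant can be finite even if some contexts give no feedback at all.

**Corollary 1.** *In linear partial monitoring, COIDS run with Gaussian likelihoods on a $1/T$-net of the unit ball satisfies, for every $\nu$ and $\theta^*$,*

$$R_T\le C\big(d\log T+(\kappa(\nu)\,d^2\log T)^{1/3}\,T^{2/3}\big).$$

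Up to logarithmic factors, this is the rate that Kirschner et al. (2020) obtain for known $\nu$, with $\kappa(\nu)$ in the role of their expected alignment constant. The explicit upper bound they give for that constant in finite games also bounds $\kappa(\nu)$. The proof is in Appendix D.

### 4.2 Adapting to every context distribution

An information ratio gives only an upper bound on the minimax regret. The next theorem compares COIDS with the minimax regret itself.

**Theorem 2.** *Fix any $\nu$, and let $R=R^*_{\lceil T/L\rceil}(\nu)\le R_T^*(\nu)$. For every $\theta_0\in\Theta$, COIDS satisfies*

$$R_T\le C\big(L+\sqrt{LRT}\big).$$

*If rewards are observed, it also satisfies*

$$R_T\le C\big(L+LR\log T+(L^2RT)^{1/3}\big).$$

For example, suppose that rewards are observed and that $R_n^*(\nu)\le\sqrt{Kn}$ for all $n$ and some $K\ge1$. Then COIDS has regret $O(\sqrt{KLT}\log T)$, whichever property of $\nu$ is responsible for the value of $K$.

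### 4.3 Matching lower bounds

**Theorem 3.** *Let $T^{40}\le N\le e^{T/2}$ and $R\ge34\log T$. Put $B=\log N$ and $S=R/(17\log T)$. There exist a problem with $N$ models and observed rewards, and a family $\mathcal V$ of context distributions, with the following properties. Every $\nu\in\mathcal V$ has $R_T^*(\nu)\le R$, and every algorithm has*

$$\max_{\nu\in\mathcal V,\ \theta_0\in\Theta}R_T\ge c\min\big\{T,\ BS+(B^2ST)^{1/3}\big\}.$$

*The same statement holds for a problem with hidden rewards, with the lower bound $c\min\{T,\sqrt{BST}\}$.*

In this range $L\le2\log N$. Theorems 2 and 3 therefore determine the following worst-case rates, capped at $T$, up to a factor $O(\log^2T)$.

| Feedback | $\nu$ known | $\nu$ unknown |
|---|---|---|
| Observed rewards, $R\ge\sqrt{T/\log N}$ | $R$ | $R\log N$ |
| Observed rewards, $R\le\sqrt{T/\log N}$ | $R$ | $(RT\log^2N)^{1/3}$ |
| Hidden rewards | $R$ | $\sqrt{RT\log N}$ |

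## 5 Analysis

This section derives the theorems from five lemmas, which are proved in the appendices.

### 5.1 Proof of Theorem 1

Define

$$\xi_t(\theta)=\sqrt{\frac{p_\theta(Y_t\mid X_t,A_t)}{p_{\theta_0}(Y_t\mid X_t,A_t)}},\qquad h_t(\theta)=h\big(p_\theta(\cdot\mid X_t,A_t),p_{\theta_0}(\cdot\mid X_t,A_t)\big).$$

The proof uses the law of the observations only through the inequality

$$\mathbb E[\xi_t(\theta)\mid\mathcal F_{t-1},X_t]\le e^{1/T}(1-h_t(\theta)).\tag{2}$$

In our setting, the left side equals $1-h_t(\theta)$. The extra factor leaves room for Corollary 1. We also set

$$D_t=D(Q_t,\gamma_t),\qquad W_t=\mathbb E_{\theta\sim Q_t}\big[\xi_t(\theta)e^{\lambda_{t-1}\Delta_\theta(X_t,A_t)}\big],\qquad U_t=\log W_t-2\lambda_{t-1}D_t.$$

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which, for all $\theta\in\Theta$ and $1\le s\le t\le T$:*

1. $\sum_{i\le t}h_i(\theta)\le\ell_t(\theta)-\ell_t(\theta_0)+L$;
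2. $\sum_{i=s}^tU_i\le L$;
3. $\big|\sum_{i\le t}r^*_\theta(X_i)-tV_\theta\big|\le\sqrt{tL/2}$.

We work on $\mathcal E$ and write $c_t(\theta)=\ell_t(\theta)-\ell_t(\theta_0)+L$. Part 1 gives $c_t\ge0$. Hence $\theta_0$ is never discarded, and $G_T(\theta_0)\le\rho_T$. It follows in turn that

$$\sum_{i\le t}h_i(\theta)\le c_t(\theta)\le2L\qquad\text{for all }\theta\in\Theta_t.\tag{3}$$

Consider the potential

$$\Phi_t(\lambda)=\frac1\lambda\log\sum_{\theta\in\Theta_t}\frac{e^{-c_t(\theta)}}N\,e^{\lambda G_t(\theta)}.$$

The weights $e^{-c_t(\theta)}/N$ sum to at most one. Thus $e^{\Phi_t(\lambda)}$ is a power mean of order $\lambda$ of $e^{G_t}$, with the missing mass placed on the value zero. Consequently $\Phi_t(\lambda)$ is non-decreasing in $\lambda$ and is at most $\rho_t$. Shifting the likelihood to obtain this monotonicity is the device of Schwartz et al. (2025).

Since $\lambda_t\le\lambda_{t-1}$ and $\Theta_t\subseteq\Theta_{t-1}$,

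$$\Phi_t(\lambda_t)\le\Phi_t(\lambda_{t-1})\le\Phi_{t-1}(\lambda_{t-1})+\frac{\log W_t}{\lambda_{t-1}}=\Phi_{t-1}(\lambda_{t-1})+2D_t+\frac{U_t}{\lambda_{t-1}}.$$

Fix $t_0<t$. Because $1/\lambda_i$ is non-decreasing, $\sum_{i=t_0+1}^tU_i/\lambda_{i-1}$ is a non-negative combination of the sums $\sum_{i=s}^tU_i$, with total weight $1/\lambda_{t-1}$. By part 2 of Lemma 1, it is at most $L/\lambda_t$.

For $\theta\in\Theta_t$, inequality (3) and $\log N\le L$ give $G_t(\theta)\le\Phi_t(\lambda_t)+3L/\lambda_t$. Telescoping yields

$$G_t(\theta)\le\rho_{t_0}+2\sum_{i=t_0+1}^tD_i+\frac{4L}{\lambda_t}\le\rho_{t_0}+2\sum_{i=t_0+1}^T(D_i)_++\frac{\rho_T}2 .$$

Taking the maximum over $t>t_0$ and $\theta\in\Theta_t$, we obtain

$$\rho_T\le2\rho_{t_0}+4\sum_{i=t_0+1}^T(D_i)_+\qquad\text{for every }t_0\le T.$$

Given $\gamma\ge1$, let $t_0$ be the first round with $\rho_{t_0}\ge64L\gamma$, or $T$ if there is none. Then $\rho_{t_0}\le65L\gamma$. For $i>t_0$ we have $\gamma_i\ge\gamma$, so $D_i\le D(Q_i,\gamma)$. The theorem follows. ∎

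### 5.2 Proof of Theorem 2

Analyses of IDS usually exhibit an explicit "forerunner" policy with a good trade-off between regret and information. A general class offers no explicit candidate, so we extract one from the minimax algorithm for $\nu$. Let

$$u(Q)=\max_{\theta,\theta'\in\operatorname{supp}Q}|V_\theta-V_{\theta'}|.$$

**Lemma 2.** *Let $n\ge1$ and $R=R_n^*(\nu)$. For every $Q$ and every $\gamma>0$,*

$$D(Q,\gamma)\le\frac{2R}n+\frac{8R}\gamma .$$

*If rewards are observed and $\gamma>64R$, then also*

$$D(Q,\gamma)\le\frac{4R}n+\frac{64R\,u(Q)}\gamma+\frac{1280R}{\gamma^2}.$$

The second bound is useful only if the plausible models nearly agree on the optimal value. COIDS enforces this agreement automatically, because $\rho_T$ bounds the regret under *all* plausible models.

**Lemma 3.** *If rewards are observed, then on $\mathcal E$,*

$$\sum_{t=1}^Tu(Q_t)\le2\rho_T\log(eT)+25\sqrt{LT}.$$

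We may assume $L\le T$, as the theorem is trivial otherwise. Take $n=\lceil T/L\rceil$, so that $T/n\le L$ and $R\le2T/L$. The complement of $\mathcal E$ contributes at most $1$ to $R_T$, so it suffices to bound $\rho_T$ on $\mathcal E$.

Theorem 1 and the first part of Lemma 2 give

$$\rho_T\le130L\gamma+8LR+32RT/\gamma.$$

Choosing $\gamma=\max\{1,\sqrt{RT/L}\}$ and using $LR\le\sqrt{2LRT}$ proves the first claim.

With observed rewards, choose $\gamma=\max\{1,\ 1024R\log(eT),\ (RT/L)^{1/3}\}$. Theorem 1 and Lemmas 2 and 3 give

$$\rho_T\le130L\gamma+16LR+\frac{512R\log(eT)}\gamma\,\rho_T+\frac{6400R\sqrt{LT}}\gamma+\frac{5120RT}{\gamma^2}.$$

The coefficient of $\rho_T$ on the right is at most $1/2$, and $2\sqrt{LT}/\gamma\le L+T/\gamma^2$. Hence $\rho_T\le C(L\gamma+LR+RT/\gamma^2)$. Substituting $\gamma$ proves the second claim. ∎

### 5.3 Proof of Theorem 3

In the hard instances, a few actions are available in every context, hidden among many actions that are rarely available. A learner that knows $\nu$ needs to evaluate only the persistent actions. Any other learner must acquire about $\log N$ bits about the model. The hypotheses of the theorem imply $T>400$ and $B\ge80$.

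**Contexts.** Let $\Theta=[N]$ and $J=T^4$. A *key* is a vector $z\in[N]^J$, and a context is a pair $(j,v)\in[J]\times[N]$. The distribution $\nu_z$ draws $j$ uniformly and sets $v=z_j$. The family $\mathcal V$ consists of all $\nu_z$.

**Actions.** Fix an integer $2\le K\le T$. Each key has a map $b_z:\Theta\to[K]$, known to the learner. The actions in context $(j,v)$ are the triples $(z,k,\sigma)$ with $z_j=v$, $k\in[K]$ and $\sigma\in\{+,-\}$. An action *hits* under $\theta$ if $b_z(\theta)=k$, and *misses* otherwise.

**Rewards and observations.** Fix $\beta,\delta,\epsilon_+\in(0,1]$ and $\epsilon_-\in[0,1]$. A positive action has mean reward $1-\beta\mathbf 1\{\text{miss}\}$, and a negative action has mean reward $1-\delta\mathbf 1\{\text{hit}\}$. The optimal reward is therefore always $1$. The observation is $\epsilon_\sigma\mathbf 1\{\text{hit}\}$ plus standard Gaussian noise. Rewards are observed when $\epsilon_+=\beta$ and $\epsilon_-=\delta$. The *positive variant* is the same problem with the negative actions removed.

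**Lemma 4.** *If $s:=\beta/\epsilon_+^2\ge1$, then $R_T^*(\nu_z)\le17s\log T$ for every key $z$. In the positive variant, $R_T^*(\nu_z)\le17Ks\log T$.*

**Lemma 5.** *The maps $b_z$ can be chosen so that every algorithm has*

$$\max_{z,\theta_0}R_T\ge\frac1{80}\min\Big\{\frac{KB\beta}{\epsilon_+^2},\ \beta T,\ \frac{B\delta}{\epsilon_-^2},\ \frac{\delta T}K\Big\}.$$

*The third term is omitted if $\epsilon_-=0$. The last two terms are omitted in the positive variant.*

Let $n=T/B\ge2$. We may assume $2\le S\le n$, since the instances for $S=n$ already force regret $cT$. In each of the following choices, Lemma 4 gives $R_T^*(\nu_z)\le R$.

*Observed rewards, $S\ge\sqrt n$.* Use the positive variant with $\beta=\epsilon_+=1$ and $K=\lfloor S\rfloor$. The minimum in Lemma 5 is at least $BS/2$. In this case $BS\ge(B^2ST)^{1/3}$.

*Observed rewards, $S<\sqrt n$.* Put $k_0=(n/S^2)^{1/3}>1$, and take

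$$K=\lceil2k_0\rceil,\qquad \beta=\epsilon_+=1/S,\qquad \delta=\epsilon_-=1/(k_0S).$$

Since $T=BS^2k_0^3$ and $K\le3k_0$, each of the four terms is at least $BSk_0/3$. In this case $BSk_0=(B^2ST)^{1/3}\ge BS$.

*Hidden rewards.* Put $k_0=\sqrt{n/S}\ge1$, and take $K=\lceil2k_0\rceil$, $\beta=\delta=1$, $\epsilon_+=S^{-1/2}$ and $\epsilon_-=0$. The minimum is at least $BSk_0/3=\sqrt{BST}/3$. ∎

## 6 Conclusion

The guarantees of contextual IDS do not require knowledge of the context distribution. In general, the cost of not knowing it is given by the table in Section 4.3, and one algorithm attains all three rows.

The rates are tight in the worst case over problems, and particular problems may have a smaller price. Our lower bounds use $N\ge T^{40}$ and exponentially large action sets, so the price for a bounded number of actions remains open. On the computational side, COIDS enumerates the models. It would be useful to know whether approximate posterior samples suffice.

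## A Related work

IDS is due to Russo and Van Roy (2018), and information ratios of general order to Lattimore and György (2021). The contextual versions of Kirschner et al. (2020, 2023) and Hao et al. (2022) take $\nu$ as input. Three further lines of work are close to ours.

**Unknown context distributions.** Knowledge of $\nu$ has been removed in particular models, including linear bandits (Tirinzoni et al., 2020; Hanna et al., 2023) and cross-learning (Schneider and Zimmert, 2023). Recent work on general function classes focuses on computational efficiency (Qin and Zhang, 2026; Balagopalan et al., 2026). We know of no earlier comparison with $R_T^*(\nu)$ that holds for all classes and distributions. In supervised learning, the analogous question concerns the value of unlabeled data (Darnstädt et al., 2013; Golovnev et al., 2019).

**Decision-estimation coefficients.** The quantity $D(Q,\gamma)$ is the decision-estimation coefficient of Foster et al. (2021) at a fixed prior, with policies as decisions. Foster et al. (2023) bound the minimax regret from both sides by a constrained coefficient, at scales that differ by a factor of order $\sqrt{\log N}$. Applying their algorithm to the class of policies for a given $\nu$ requires knowing $\nu$, and their upper bound assumes a growth condition. The idea of running an algorithm against a reference model, used in Lemma 2, comes from these papers.

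**Optimistic posteriors.** These were introduced by Zhang (2022) and combined with IDS by Neu et al. (2024). Additive forms of the IDS objective appear in the latter paper and in Hao and Lattimore (2022). The gap adjustment and the treatment of history-dependent learning rates come from Schwartz et al. (2025). Weights that grow with a hypothesis's unobserved mistakes also appear in Chase and Mehalel (2024) and Joshi et al. (2025). Our rule for $\lambda_t$ is in the spirit of self-confident tuning (Auer et al., 2002).

## B Analysis of the optimistic posterior

### B.1 Proof of Lemma 1

We use Ville's inequality: a non-negative supermartingale that starts at $1$ ever exceeds $y$ with probability at most $1/y$.

By (2), the process $\prod_{i\le t}\xi_i(\theta)e^{h_i(\theta)-1/T}$ is a supermartingale. Also, $\sum_{i\le t}\log\xi_i(\theta)=\ell_t(\theta_0)-\ell_t(\theta)$. By a union bound over $\theta$, part 1 fails with probability at most $Ne^{1-L}$.

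For part 2, the triangle inequality and convexity of $h$ give

$$\mathrm{IG}_{Q_t}(X_t,A_t)\le2\,\mathbb E_{Q_t}h_t(\theta)+2h(p_{\theta_0},\bar p_{Q_t})\le4\,\mathbb E_{Q_t}h_t(\theta),$$

where the densities are taken at $(X_t,A_t)$. Combining this with (2) and with $e^z\le1+2z$ on $[0,1]$,

$$\begin{aligned}
\mathbb E[W_t\mid\mathcal F_{t-1},X_t]&\le e^{1/T}\Big(1+2\lambda_{t-1}\widehat\Delta_{Q_t}(X_t,A_t)-\mathbb E_{Q_t}h_t(\theta)\Big)\\
&\le e^{1/T}\Big(1+2\lambda_{t-1}\big(\widehat\Delta_{Q_t}-\gamma_t\mathrm{IG}_{Q_t}\big)(X_t,A_t)\Big).
\end{aligned}$$

We now average over $X_t$. The choice of $A_t$ and identity (1) give

$$\mathbb E[W_t\mid\mathcal F_{t-1}]\le e^{1/T}(1+2\lambda_{t-1}D_t)\le e^{1/T+2\lambda_{t-1}D_t}.$$

For each starting round $s$, the process $\prod_{i=s}^te^{U_i-1/T}$ is therefore a supermartingale. Hence part 2 fails with probability at most $Te^{1-L}$.

By Hoeffding's inequality, part 3 fails with probability at most $2NTe^{-L}$. The three probabilities sum to at most $8NTe^{-L}=1/T$. ∎

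### B.2 Proof of Lemma 3

Fix $(x,a)$. Let $p,p'$ be observation densities of models, or mixtures of such densities, with mean rewards $r,r'$. Let $f$ be the observed reward minus $1/2$. Its second moment is at most $5/4$ under both densities. By the Cauchy–Schwarz inequality,

$$|r-r'|^2\le\int(\sqrt p-\sqrt{p'})^2\int f^2(\sqrt p+\sqrt{p'})^2\le10\,h(p,p').\tag{4}$$

Let $t\ge1$ and $\theta\in\Theta_t$. By definition of the gaps,

$$\sum_{i\le t}\big(r_\theta^*-r_{\theta_0}^*\big)(X_i)=G_t(\theta)-G_t(\theta_0)+\sum_{i\le t}\big(r_\theta-r_{\theta_0}\big)(X_i,A_i).$$

Both $G_t(\theta)$ and $G_t(\theta_0)$ lie in $[0,\rho_T]$. By (3), (4) and Cauchy–Schwarz, the last sum is at most $\sqrt{20tL}$ in absolute value. Part 3 of Lemma 1 then gives

$$t\,|V_\theta-V_{\theta_0}|\le\rho_T+\sqrt{20tL}+\sqrt{2tL}\le\rho_T+6\sqrt{tL}.$$

Thus $u(Q_{t+1})\le2\rho_T/t+12\sqrt{L/t}$. Summing over $t$ and adding $u(Q_1)\le1$ proves the lemma. ∎

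## C Constructing the forerunner: proof of Lemma 2

By continuity, it suffices to prove both bounds for any $R>R_n^*(\nu)$. Fix an algorithm whose regret over $n$ rounds is at most $R$ under every model.

**The simulation.** Run this algorithm with contexts drawn from $\nu$ and observations drawn from the fixed mixture $\bar p_Q$. Write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for this experiment, and let $\pi_t$ be the policy used in round $t$ given the past. For $\theta\in\operatorname{supp}Q$, define

$$Z_t(\theta)=\prod_{i\le t}\sqrt{\frac{p_\theta(Y_i\mid X_i,A_i)}{\bar p_Q(Y_i\mid X_i,A_i)}},\qquad \varphi_t(\theta)=(1-Z_t(\theta))_+^2,\qquad q_t=\mathbb E_Q\,\varphi_t(\theta).$$

The number $q_t$ measures how much of $Q$ the simulated data have discredited. For a threshold $q>0$, let $\tau$ be the first round with $q_\tau>q$, or $n$ if there is none. Put

$$m=\bar{\mathbb E}\,\tau,\qquad F=\bar{\mathbb E}\sum_{t\le\tau}\widehat\Delta_Q(\pi_t),\qquad I=\bar{\mathbb E}\sum_{t\le\tau}\mathrm{IG}_Q(\pi_t).$$

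Each $\pi_t$ is a candidate in (1), so

$$m\,D(Q,\gamma)\le F-\gamma I.\tag{5}$$

**Stopping early requires information.** Suppose that $\xi\ge0$, $\mathbb E\xi=1-\eta$ and $\mathbb E\xi^2\le1$. Then, for all $z\ge0$,

$$\mathbb E(1-z\xi)_+^2\le(1-z)_+^2+2\eta.$$

For $z\le1$, this follows from $\mathbb E(1-z\xi)^2\le(1-z)^2+2z\eta$. For $z>1$, it follows from the case $z=1$ by monotonicity.

Apply this with $z=Z_{t-1}(\theta)$, with $\xi$ the $t$-th factor of $Z_t(\theta)$, and with $\eta=h(p_\theta,\bar p_Q)$ at $(X_t,A_t)$. Averaging over $\theta$ and $(X_t,A_t)$ gives

$$\bar{\mathbb E}[q_t-q_{t-1}\mid\mathcal F_{t-1}]\le2\,\mathrm{IG}_Q(\pi_t).$$

Since $q_0=0$, optional stopping yields $q\,\bar{\mathbb P}(\tau<n)\le\bar{\mathbb E}q_\tau\le2I$. Together with $m\ge n\,\bar{\mathbb P}(\tau=n)$, this gives

$$I\ge\frac q2\Big(1-\frac mn\Big).\tag{6}$$

**Regret before stopping.** The variable $Z_{t-1}(\theta)^2$ is the likelihood ratio of the history under $\theta$ with respect to $\bar{\mathbb P}$. The guarantee of the simulated algorithm therefore reads

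$$\bar{\mathbb E}\sum_{t\le n}Z_{t-1}(\theta)^2\Delta_\theta(\pi_t)\le R.$$

Since $1\le2Z_{t-1}^2+2\varphi_{t-1}$ and gaps are non-negative,

$$F\le2R+2\,\bar{\mathbb E}\sum_{t\le\tau}\mathbb E_Q\big[\varphi_{t-1}(\theta)\Delta_\theta(\pi_t)\big].\tag{7}$$

In every term of this sum, $q_{t-1}\le q$.

**Hidden rewards.** Gaps are at most one, so $F\le2R+2qm$. Choose $q=4R/\gamma$. Then (5) and (6) give

$$mD(Q,\gamma)\le2R+2qm-2R(1-m/n).$$

Dividing by $m$ proves the first bound.

**Observed rewards.** Let $\bar r=\mathbb E_Qr_\theta$. Since $\Delta_\theta(\pi)=V_\theta-r_\theta(\pi)$,

$$\Delta_\theta(\pi)\le\widehat\Delta_Q(\pi)+u(Q)+|r_\theta(\pi)-\bar r(\pi)|.$$

By (4) and Jensen's inequality, $\mathbb E_Q|r_\theta(\pi)-\bar r(\pi)|^2\le10\,\mathrm{IG}_Q(\pi)$. For $t\le\tau$ we have $\mathbb E_Q\varphi_{t-1}^2\le q_{t-1}\le q$. The Cauchy–Schwarz and AM–GM inequalities now give

$$\begin{aligned}
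\mathbb E_Q[\varphi_{t-1}\Delta_\theta(\pi_t)]&\le q\widehat\Delta_Q(\pi_t)+q\,u(Q)+\sqrt{10q\,\mathrm{IG}_Q(\pi_t)}\\
&\le q\widehat\Delta_Q(\pi_t)+q\,u(Q)+\frac\gamma8\mathrm{IG}_Q(\pi_t)+\frac{20q}\gamma .
\end{aligned}$$

Choose $q=16R/\gamma\le1/4$. Substituting in (7) and moving $2qF\le F/2$ to the left side,

$$F\le4R+\frac\gamma2I+m\Big(4q\,u(Q)+\frac{80q}\gamma\Big).$$

By (6), $\gamma I/2\ge4R(1-m/n)$. Hence (5) gives $D(Q,\gamma)\le4R/n+4q\,u(Q)+80q/\gamma$, which is the second bound. ∎

## D Linear partial monitoring: proof of Corollary 1

Take a $1/T$-net $\Theta$ of the unit ball with at most $(3T)^d$ points, so that $L\le Cd\log T$. Let $p_\theta(\cdot\mid x,a)$ be Gaussian with mean $M_{x,a}\theta$ and identity covariance. The gaps lie in $[0,1]$, and we may take $1-\Delta_\theta$ as the reward. Let $\theta_0$ be the net point closest to $\theta^*$. The gaps of these two parameters differ by at most $1/T$, so it suffices to bound $G_T(\theta_0)$.

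We first verify (2). With $M=M_{X_t,A_t}$ and $w=M(\theta-\theta_0)$,

$$\xi_t(\theta)=\exp\Big(\tfrac12\langle Y_t-M\theta_0,w\rangle-\tfrac14\|w\|^2\Big).$$

We have $\|w\|\le2$ and $\|M(\theta^*-\theta_0)\|\le1/T$. By sub-Gaussianity, the conditional mean of $\xi_t(\theta)$ is at most $e^{1/T}e^{-\|w\|^2/8}=e^{1/T}(1-h_t(\theta))$. Thus Theorem 1 applies.

Now let $Q$ have mean $\bar\theta$ and covariance $\Sigma$. Fix $(x,a)$ and write $M=M_{x,a}$. For independent $\theta,\theta'\sim Q$, the bound $1-e^{-y/8}\ge y/11$ on $[0,4]$ and the triangle inequality give

$$\tfrac2{11}\operatorname{tr}(M\Sigma M^\top)\le\mathbb E\,h(p_\theta,p_{\theta'})\le4\,\mathrm{IG}_Q(x,a).$$

For $v=\theta-\bar\theta$, we have $\|Mv\|^2\le\operatorname{tr}(M\Sigma M^\top)\,v^\top\Sigma^{\dagger}v$ and $\mathbb E_Q[v^\top\Sigma^{\dagger}v]\le d$, where $\Sigma^\dagger$ is the pseudo-inverse.

Let $\pi^g$ be the greedy policy for $\bar\theta$. Its gap under $\theta$ in context $x$ is at most $\max_{a,b\in\mathcal A(x)}\langle a-b,v\rangle$. Therefore

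$$\widehat\Delta_Q(\pi^g)^2\le\kappa(\nu)\,\mathbb E_Q\,\mathbb E_{x\sim\nu}\max_a\|M_{x,a}v\|^2\le22\,\kappa(\nu)\,d\,\max_\pi\mathrm{IG}_Q(\pi).$$

If some policy has $\mathrm{IG}_Q(\pi)\ge1/\gamma$, then $D(Q,\gamma)\le0$. Otherwise, $D(Q,\gamma)\le\widehat\Delta_Q(\pi^g)\le\sqrt{22\kappa(\nu)d/\gamma}$. Theorem 1 with $\gamma=\max\{1,(\kappa(\nu)dT^2/L^2)^{1/3}\}$ completes the proof. ∎

## E Analysis of the hard instances

### E.1 Proof of Lemma 4

Under $\nu_z$, all actions with key $z$ are always available. To test whether $b_z(\theta_0)=k$, play $(z,k,+)$ for $\lceil16\epsilon_+^{-2}\log T\rceil$ rounds, or until the horizon ends. Then compare the average observation with $\epsilon_+/2$.

The test costs at most $16s\log T+1$ and errs with probability at most $T^{-2}$. Including the cost of an error, each test contributes at most $17s\log T$ to the regret.

When both signs are available, test $k=1$. Commit to $(z,1,+)$ if it is declared a hit, and to $(z,1,-)$ otherwise. In the positive variant, test all $K$ values and commit to a declared hit. If the tests are correct, the final action has zero gap. ∎

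### E.2 Proof of Lemma 5

**Choosing the maps.** Let $\phi_{z,k}(\theta)=\mathbf 1\{b_z(\theta)=k\}-1/K$ and $\langle f,g\rangle=\frac1N\sum_\theta f(\theta)g(\theta)$. Call a key $z$ *unbalanced* for a function $w$ if $|\langle w,\phi_{z,k}\rangle|>T^{-3}$ for some $k$. We construct maps such that

$$\text{every }w:\Theta\to[0,N^{1/8}]\text{ has at most }N/T^3\text{ unbalanced keys.}\tag{8}$$

Draw all values $b_z(\theta)$ independently and uniformly, and put $\zeta=T^{-6}N^{-1/4}/2$. For $z\ne z'$, Hoeffding's inequality gives

$$\mathbb P\big(|\langle\phi_{z,k},\phi_{z',k'}\rangle|>\zeta\big)\le2\exp\big(-\sqrt N/(8T^{12})\big).$$

There are at most $K^2N^{2J}$ such pairs. Since $N\ge T^{40}$,

$$\log(2K^2N^{2J})\le3T^4\log N<\sqrt N/(8T^{12}).$$

We can therefore fix maps for which all these inner products are at most $\zeta$ in absolute value.

Suppose that $w$ has $m$ unbalanced keys. For each, pick an offending $\phi_{z,k}$, signed so that its inner product with $w$ is positive. Let $f$ be the sum of these functions. Then

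$$m^2T^{-6}\le\langle w,f\rangle^2\le N^{1/4}(m+m^2\zeta)=N^{1/4}m+m^2T^{-6}/2.$$

Hence $m\le2T^6N^{1/4}\le N/T^3$, which proves (8).

**Hits occur at the chance rate.** Draw the true key and the true model $\theta$ independently and uniformly. Let $\mathbb P$ be the resulting law of the interaction. Let $\mathbb P_0$ be the law in which the key is still random but all observations are pure noise. Let $\Lambda_t(\theta)$ be the likelihood ratio of the first $t$ observations under $\theta$ against pure noise.

Define $\tau(\theta)$ as the first $t$ with $\Lambda_t(\theta)>N^{1/8}$, or $\infty$ if there is none. Call round $t\le T$ *active* if $t\le\tau(\theta)$ for the true model. The function

$$w_t(\theta)=\Lambda_{t-1}(\theta)\,\mathbf 1\{t\le\tau(\theta)\}$$

is determined by the first $t-1$ rounds. It takes values in $[0,N^{1/8}]$ and satisfies $\mathbb E_0\langle w_t,1\rangle\le1$. Writing $A_t=(z^t,k_t,\sigma_t)$, a change of measure gives

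$$\mathbb P(t\text{ active},\ \sigma_t=\sigma,\ \text{hit})-\frac1K\,\mathbb P(t\text{ active},\ \sigma_t=\sigma)=\mathbb E_0\big[\mathbf 1\{\sigma_t=\sigma\}\langle w_t,\phi_{z^t,k_t}\rangle\big].\tag{9}$$

Condition on the past under $\mathbb P_0$, and let $(j,v)$ be the next context. The index $j$ has appeared before with probability at most $T/J=T^{-3}$. If it has not, then $v$ is uniform on $[N]$, so each fixed key is available with probability $1/N$. By (8), the conditional probability that some key unbalanced for $w_t$ is available is at most $2T^{-3}$.

We always have $|\langle w_t,\phi_{z,k}\rangle|\le\langle w_t,1\rangle$. The right side of (9) is therefore at most $3T^{-3}$ in absolute value. Let $n_\sigma$ be the expected number of active rounds with sign $\sigma$, and $m_\sigma$ the expected number of hits among them. Summing (9) over $t$ gives

$$|m_\sigma-n_\sigma/K|\le3T^{-2}.\tag{10}$$

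The regret averaged over the key and the model satisfies

$$\bar R\ge\beta(n_+-m_+)+\delta m_-.$$

**Case 1: $\mathbb P(\tau(\theta)\le T)<1/2$.** Then $n_++n_-\ge T/2$.

- If $n_+\ge T/4$, then (10) gives $n_+-m_+\ge T/10$, so $\bar R\ge\beta T/10$.
- If $n_-\ge T/4$, then (10) and $K\le T$ give $m_-\ge T/(5K)$, so $\bar R\ge\delta T/(5K)$.

**Case 2: $\mathbb P(\tau(\theta)\le T)\ge1/2$.** Let $\Lambda=\Lambda_{\min(\tau(\theta),T)}(\theta)$. A hit with sign $\sigma$ increases the log-likelihood ratio by $\epsilon_\sigma^2/2$ in conditional expectation, and a miss leaves it unchanged. The negative part of $\log\Lambda$ has expectation at most $\mathbb E[1/\Lambda]\le1$. Hence

$$\epsilon_+^2m_++\epsilon_-^2m_-=2\,\mathbb E\log\Lambda\ge B/8-2\ge B/10.$$

- If $\epsilon_-^2m_-\ge B/20$, then $\bar R\ge B\delta/(20\epsilon_-^2)$.
- Otherwise, $m_+\ge B/(20\epsilon_+^2)\ge4$. By (10), $n_+-m_+\ge(K-1)m_+-3KT^{-2}\ge Km_+/4$. Thus $\bar R\ge KB\beta/(80\epsilon_+^2)$.

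In the positive variant $n_-=m_-=0$, so only the bounds involving $\beta$ can occur. Finally, the maximum of the regret over keys and models is at least $\bar R$. ∎
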